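\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Nt}{\widetilde{\mathbf{N}}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}

\begin{document}

\title{Posterior-Chain Converses for Private Matrix-Product Retrieval with a Concealed Row Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
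A user holding a rank-$k$ matrix $\A\in\Fq^{m\times m}$ wants $\A^\top\B^{(\theta)}$ from $N$ servers that replicate $L$ files $\B^{(\ell)}=\A+\N^{(\ell)}$ with i.i.d.\ innovations. Any $P_c$ servers, $1\le P_c<N$, must learn nothing about $\theta$, and nothing about $\A$ beyond what the files show. Aliasgari and Nejatbakhsh proved that vanishing error requires a download of at least $H(\A^\top\B^{(\theta)}\mid\A)/C_L-o(km)$, where $C_L$ is the colluding private-information-retrieval capacity. Their general upper bound can be $m/k$ times larger.

Under the same hypotheses we prove a chain converse. Its first $L$ terms give their bound, and its further terms charge for other operands that the servers cannot rule out. For every operand law we then determine the first-order download up to the factor $1-(P_c/N)^L$, and exactly when $L\to\infty$ with $m$. The governing quantity is a posterior maximum of the functional entropy, which can exceed the average by an arbitrarily large factor.

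For fixed $L$ we find the exact first-order download for coordinate selectors with tree-like patterns, including every rank-one selector law. In two classes we show that the earlier bound is attainable if and only if the library identifies the row space: selector laws, where $o(k)$ wrong rows are tolerated, and bounded-rank laws with full-support innovations. Upload and computation are unrestricted. The exact value for an arbitrary law at fixed $L$ is left open.
\end{abstract}

\section{Introduction}

Private information retrieval (PIR) hides which file a user reads~\cite{sj}, and secure matrix multiplication hides a matrix that the user supplies~\cite{ct,jj}. Aliasgari and Nejatbakhsh~\cite{an} imposed both requirements on a library of noisy copies of the user's own matrix. Their main result~\cite[Theorem~15]{an} states that, for an operand of rank $k<m$, the download satisfies
\begin{equation}
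 D\ge\frac{H(\A^\top\B^{(\theta)}\mid\A)}{C_L}-o(km),
 \qquad C_L=\frac{1-\rho}{1-\rho^L},\quad \rho=\frac{P_c}{N}.
 \label{eq:base}
\end{equation}
We call \eqref{eq:base} the \emph{functional bound}. They match it when the row space of $\A^\top$ is published. When the row space is concealed, their general scheme retrieves an entire innovation matrix, which can cost $m/k$ times more, and they leave the optimal download open. This paper strengthens \eqref{eq:base} and reduces that gap to the factor $1-\rho^L$.

\subsection{This Work and Main Results}

Data security is a hypothesis of \eqref{eq:base}, but, as noted in~\cite{an}, its proof never uses it. Security forces a coalition's queries to look alike for all operands compatible with the library. Vanishing error, however, obliges a protocol to serve only those operands that are reasonably likely given the library. We therefore build the converse from \emph{replicas}, that is, independent samples from the servers' posterior law of $\A$.

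Let $\bar\eta$ be the largest functional entropy among many replicas, averaged and normalized by $km$ as in \eqref{eq:etabar}. Let $d^*$ be the optimal download with the same normalization. For every operand law and fixed $L$ we prove
\begin{equation}
 \frac{1-\rho^L}{1-\rho}\,\bar\eta\;\le\;d^*\;\le\;\frac{\bar\eta}{1-\rho}.
 \label{eq:sandwich}
\end{equation}
Both ends occur, so no sharper statement in terms of $\bar\eta$ alone is possible.

\noindent\textit{Scope.} We assume replicated storage, honest-but-curious servers and i.i.d.\ additive innovations. Only download is charged. Our protocols may need exponential upload and computation.

\subsection{Main Contributions}

\begin{enumerate}
\item \textbf{A posterior-chain converse (main result).} Theorem~\ref{thm:chain} is a finite-length bound under the hypotheses of \eqref{eq:base}. It contains \eqref{eq:base}, and its error term does not grow with $L$.
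\item \textbf{Capacity up to $1-\rho^L$.} Theorem~\ref{thm:general} proves \eqref{eq:sandwich}, and gives $d^*=\bar\eta/(1-\rho)$ whenever $L\to\infty$ with $m$. The ratio of the new lower bound to \eqref{eq:base} can be arbitrarily large (Example~\ref{ex:gap}).
\item \textbf{Exact results at fixed $L$.} Theorem~\ref{thm:tree} determines $d^*$ for tree-like selector laws. Theorem~\ref{thm:bounded} and Corollary~\ref{cor:iff} decide when \eqref{eq:base} is attainable, for bounded rank with full-support innovations and for all selector laws.
\item \textbf{Dense row spaces.} Theorem~\ref{thm:dense} treats uniformly random row spaces. It implies negative answers to two questions in~\cite{an} about extending the join converse proved there (Corollary~\ref{cor:join}).
\end{enumerate}

\subsection{Relationship to Prior Work}

The recursion in our converse comes from Sun and Jafar~\cite{sj}. Chen, Wang and Jafar~\cite[Theorem~1]{cwj} wrote it as a discounted sum of conditional entropies for dependent messages and noncolluding servers. In their setting the largest message entropy already controls the download. Issa and Heidarzadeh~\cite{ih} state the version for overlapping sets of messages, extending the multi-message bound of~\cite{bu}. They also observe that a common core can be retrieved separately and that disjoint demands reduce to ordinary PIR. Related bounds are known for secure matrix multiplication~\cite{ct,jj} and private computation~\cite{pc,mmpc}. Successive conditioning on alternative side information appears in~\cite{psi}, and noisy side information is studied in~\cite{zc}.

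In those models the secret that selects the demand is independent of the stored data. Here the candidate demands depend on the library, each candidate carries its own correlated side information, and the protocol may fail on unlikely candidates. Our contribution is to handle this dependence and to match the resulting bounds.

Several other ingredients are borrowed. Exchangeability of posterior samples is the Nishimori identity of Bayesian inference~\cite{zk}. Retrieval of a secret linear map at rate $1-\rho$ is ramp secret sharing~\cite{bm}, used in this way in~\cite{ct,karpuk}. Linear sketching followed by PIR is the construction of~\cite{an}. The tree argument uses farthest-first ordering~\cite{gonzalez} and a leave-one-out estimate of Good--Turing type~\cite{good}. Appendix~\ref{app:dense} needs only a crude union bound for low-rank decoding; see~\cite{tbd} for such bounds under linear measurements.

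\smallskip
\noindent\textbf{Organization.} Section~\ref{sec:model} gives the model. Section~\ref{sec:general} treats arbitrary operand laws, and Section~\ref{sec:fixed} gives the sharper results at fixed $L$. Examples, discussion and conclusions follow. The appendices prove the coding tools and Theorems~\ref{thm:tree} and~\ref{thm:dense}.

\section{Problem Formulation}
\label{sec:model}

\subsection{Notation}

Logarithms have base $q$, so one $\Fq$-symbol is one unit of information. We write $[n]=\{1,\dots,n\}$ and use $\KL$ for relative entropy. Limits are taken as $m\to\infty$, with $q$, the integers $1\le P_c<N$ and the innovation law fixed. The rank $1\le k<m$ and the operand law may depend on $m$. The library size $L$ is fixed unless stated otherwise. Put
\[
 \rho=P_c/N,\qquad \sigma=\rho^L,\qquad C_M=\frac{1-\rho}{1-\rho^M}\quad(M\ge1).
\]

\subsection{Data Model}

We use the model of~\cite{an}, with its assumptions grouped as follows.
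\begin{enumerate}[(M1)]
\item The operand $\A\in\Fq^{m\times m}$ has an arbitrary law on the matrices of rank $k$.
\item The library is $\B=(\B^{(1)},\dots,\B^{(L)})$, where $\B^{(\ell)}=\A+\N^{(\ell)}$. The $Lm^2$ innovation entries are i.i.d.\ with law $P_N$ and independent of $\A$.
\item The index $\theta$ is uniform on $[L]$. The index, the user's seed $\R$ and the pair $(\A,\B)$ are mutually independent.
\end{enumerate}
Let $h=H(P_N)$. We assume $h>0$, since otherwise no download is needed.

For each subspace $V\subseteq\Fq^m$ fix a matrix $G_V$ whose rows are a basis of $V$, and define
\[
 \eta(V)=H(G_V\mathbf n),\qquad \mathbf n\sim P_N^{\otimes m}.
\]
This function is monotone in $V$ and at most $\dim V$. Write $U=\mathrm{row}(\A^\top)$, which we call the row space. Given $\A$, the matrices $\A^\top\B^{(\ell)}$ and $G_U\N^{(\ell)}$ determine each other. Hence
\[
 H(\A^\top\B^{(\theta)}\mid\A)=m\,\E\,\eta(U).
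\]

\begin{definition}[Replicas]
Replicas $\A'_1,\A'_2,\dots$ are samples from $P_{\A\mid\B}$, conditionally independent of each other and of $\A$ given $\B$. Their row spaces are $U'_1,U'_2,\dots$.
\end{definition}
Thus $\A,\A'_1,\A'_2,\dots$ are i.i.d.\ given $\B$.

\subsection{System Model}

Server $i\in[N]$ stores $\B$, receives $Q_i=f_i(\theta,\A,\R)$ and returns $\Y_i=g_i(Q_i,\B)$. All alphabets are finite. The user estimates $\A^\top\B^{(\theta)}$ from $(\theta,\A,\R,\Y_{1:N})$, with average error probability $P_e$. The download is $D=\sum_iH(\Y_i)$. No function of $\A$ is published.

\subsection{Privacy and Security Constraints}

\begin{definition}[Admissibility~\cite{an}]
A protocol is \emph{private and secure} if, for all $\T\subseteq[N]$ with $|\T|\le P_c$,
\begin{equation}
 I(\theta;Q_\T,\Y_\T,\B\mid\A)=0,\qquad I(\A;Q_\T,\Y_\T\mid\B)=0.
 \label{eq:constraints}
\end{equation}
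A sequence of such protocols is \emph{admissible} if $P_e\to0$.
\end{definition}

Let $d^*$ be the infimum of $\limsup_m D/(km)$ over admissible sequences. We say that the functional bound is \emph{attainable} if some admissible sequence has $D\le m\E\eta(U)/C_L+o(km)$.

\begin{remark}[Diagonalization]
\label{rem:diag}
Suppose that for every $\epsilon>0$ some sequence of private and secure protocols has $\limsup P_e\le\epsilon$ and $\limsup D/(km)\le d+\epsilon$. Switching between these sequences slowly enough gives an admissible sequence with $\limsup D/(km)\le d$. In particular, the infimum defining $d^*$ is attained.
\end{remark}

\section{Arbitrary Operand Laws}
\label{sec:general}

\subsection{Tools: Retrieval, Sketching and Change of Measure}

The first three lemmas are proved in Appendix~\ref{app:tools}.

\begin{lemma}[Two retrieval primitives]
\label{lem:prim}
There are zero-error protocols for the following tasks. In each, the queries depend only on the user's choice and a seed, and the joint law of any $P_c$ queries does not depend on that choice.
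\begin{enumerate}[(a)]
\item Retrieve a chosen one of $M$ arbitrary replicated vectors in $\Fq^\nu$, with total answer length $\nu/C_M+O_M(1)$.
\item Retrieve $\Phi(\B)$ for a chosen linear map $\Phi$ into $\Fq^\nu$, with total answer length $\nu/(1-\rho)+O(1)$, uniformly in $L$.
\end{enumerate}
\end{lemma}

The next lemma lets the servers speak first without adding a round.

\begin{lemma}[Announcements]
\label{lem:ann}
Let $\omega$ be a part of the seed that is sent to every server, and let $\Lambda$ be a function of $(\B,\omega)$. For each value $\lambda$, fix a collection of primitives whose sizes depend only on $\lambda$. The stored vectors may depend on $(\B,\omega)$, and the user's choices on $(\lambda,\theta,\A)$. Then a private and secure protocol delivers $\Lambda$ and the outputs of the collection indexed by $\Lambda$. Its download is at most $NH(\Lambda)$ plus the expected total answer length of that collection.
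\end{lemma}

In particular, $\omega$ may list $J$ independent posterior samples for every possible library. The servers then share $J$ replicas.

\begin{lemma}[Linear sketches; cf.\ {\cite[Lemma~17]{an}}]
\label{lem:sketch}
Let $\N$ be one innovation matrix, let $\dim V=k$, and put $\imath_V(x)=-\log\Pr[G_V\N=x]$.
\begin{enumerate}[(a)]
\item The variable $\imath_V(G_V\N)$ has mean $m\eta(V)$ and variance at most $16k^2m$.
\item The matrix $G_V\N$ can be recovered from a linear sketch of length $\nu(V)=\lceil m\eta(V)+2km^{3/4}\rceil$, with error $O(m^{-1/2})$ uniformly in $V$.
\item One row of $\N$ can be recovered from a linear sketch of length $\nu_0=\lceil mh+2m^{3/4}\rceil$, with error $o(1/m)$.
\end{enumerate}
\end{lemma}

By linearity, the user turns a sketch of a file into a sketch of its innovation by subtracting the sketch of $\A$.

\begin{lemma}[Change of measure]
\label{lem:tilt}
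Let $\Nt$ be an array of $Lm^2$ symbols, and let $\Omega$ be a random variable with $\KL(P_{\Nt\mid\Omega}\|P_N^{\otimes Lm^2}\mid P_\Omega)\le\kappa$. Let $\Omega$ determine a set $E$ of positions and a map $\phi_\Omega$, and put $X=\phi_\Omega(\Nt_E)$. Let $p_\Omega$ be the law of the output of $\phi_\Omega$ on i.i.d.\ $P_N$ input. Then
\[
 H(X\mid\Omega,\Nt_{E^c})\ge\E[-\log p_\Omega(X)]-\kappa .
\]
\end{lemma}
\begin{proof}
The expectation minus the conditional entropy is the conditional relative entropy of $P_{X\mid\Omega,\Nt_{E^c}}$ from $p_\Omega$. By data processing, this is at most the conditional relative entropy of $P_{\Nt_E\mid\Omega,\Nt_{E^c}}$ from the product law. The chain rule bounds the latter by $\kappa$.
\end{proof}

\subsection{Converse}

\begin{definition}[Posterior chain]
Let $K\ge1$. Random matrices $\A_1,\dots,\A_J$ form a \emph{$K$-chain} if they are jointly distributed with a library $\B$ that has its model law, and
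\begin{equation}
 \Pr[\A_j=a,\B=b]\le K\,P_{\A,\B}(a,b)\qquad\text{for all }j,a,b.
 \label{eq:dom}
\end{equation}
\end{definition}

Replicas form a $1$-chain. If $J$ replicas are reordered by any rule, even one that inspects $\B$, they form a $J$-chain.

Given a chain, let $\pi$ be an independent uniform permutation of $[L]$. For $n=(j-1)L+i$ with $j\in[J]$ and $i\in[L]$, define the $n$th demand and its history by
\[
 Z_n=\A_j^\top\B^{(\pi(i))},\qquad F_n=(\pi,\A_1,\dots,\A_j,Z_1,\dots,Z_{n-1}).
\]
An operand enters the history only when its turn comes.

\begin{theorem}[Posterior-chain converse]
\label{thm:chain}
Assume (M1)--(M3). For all $m,k,L$, every private and secure protocol and every $K$-chain satisfy
\begin{equation}
 D\ge\sum_{n=1}^{JL}\rho^{\,n-1}H(Z_n\mid F_n)-\frac{1+KP_e\,km}{1-\rho}.
 \label{eq:chain}
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the functional bound]
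\label{rem:compare}
If $\A_1=\A$, each of the first $L$ entropies equals $m\E\eta(U)$, because the files are independent given $\A$. These terms sum to the leading term of \eqref{eq:base}. All later terms are nonnegative.
\end{remark}

\begin{proof}
\emph{Step 1 (A common query law).} For $|\T|\le P_c$, the constraints \eqref{eq:constraints} give
\[
 I(\theta,\A;Q_\T\mid\B)=I(\A;Q_\T\mid\B)+I(\theta;Q_\T\mid\A,\B)=0.
\]
The seed is independent of $(\theta,\A,\B)$. Hence there are laws $\mu_{\T,b}$ such that
\begin{equation}
 f_\T(t,a,\R)\sim\mu_{\T,b}\qquad\text{for all }t\in[L]\text{ whenever }P_{\A,\B}(a,b)>0.
 \label{eq:kernel}
\end{equation}

Take $\R$ independent of $(\pi,\A_{1:J},\B)$. For $n=(j-1)L+i$, let $\Y^{[n]}_{1:N}$ be the answers when the protocol is run on the library $\B$ with inputs $(\pi(i),\A_j,\R)$. Put
\[
 x_n=H(\Y^{[n]}_{1:N}\mid F_n,\R).
\]
By \eqref{eq:dom} and \eqref{eq:kernel}, each single server's query and library have the same joint law in run $1$ as in the real protocol. Therefore $D=\sum_{s\in[N]}H(\Y^{[1]}_s)\ge x_1$.

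\emph{Step 2 (Decoding).} The index $\pi(i)$ is uniform and independent of $(\A_j,\B,\R)$. By \eqref{eq:dom}, run $n$ thus fails with probability at most $KP_e$. Its decoder is a function of $(F_n,\R,\Y^{[n]}_{1:N})$, and given $\A_j$ the demand $Z_n$ takes at most $q^{km}$ values. Fano's inequality gives
\[
 H(Z_n\mid F_n,\R,\Y^{[n]}_{1:N})\le\delta:=1+KP_e\,km.
\]
Since $\R$ is independent of $(Z_n,F_n)$,
\begin{equation}
 x_n\ge H(Z_n\mid F_n)-\delta+H(\Y^{[n]}_{1:N}\mid F_n,Z_n,\R).
 \label{eq:peel}
\end{equation}

\emph{Step 3 (Changing the demand).} Let $n<JL$ and $|\T|=P_c$. Fix a value $\varphi$ of $F_{n+1}$ of positive probability. It determines the inputs $(t,a)$ and $(t',a')$ of runs $n$ and $n+1$. For a fixed query tuple $u$, let
\[
 e_\varphi(u)=H(g_\T(u,\B)\mid F_{n+1}=\varphi).
\]
The seed is independent of $(F_{n+1},\B)$, so
\[
 H(\Y^{[n]}_\T\mid F_{n+1}=\varphi,\R)=\E\,e_\varphi(f_\T(t,a,\R)).
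\]
The same identity holds for run $n+1$ with $(t',a')$. Choose $b$ of positive probability given $\varphi$. By \eqref{eq:dom}, both $(a,b)$ and $(a',b)$ have positive model probability. By \eqref{eq:kernel} the two expectations are equal. As $F_{n+1}$ contains $(F_n,Z_n)$, it follows that
\[
 H(\Y^{[n]}_{1:N}\mid F_n,Z_n,\R)\ge H(\Y^{[n]}_\T\mid F_{n+1},\R)=H(\Y^{[n+1]}_\T\mid F_{n+1},\R).
\]

\emph{Step 4 (Averaging).} Han's inequality~\cite{han} says that the average entropy of $P_c$ out of $N$ variables is at least $P_c/N$ times their joint entropy. So the right side above, averaged over $\T$, is at least $\rho x_{n+1}$. With \eqref{eq:peel} we get
\[
 x_n\ge H(Z_n\mid F_n)-\delta+\rho x_{n+1},
\]
where $x_{JL+1}=0$. Iterating from $n=1$ proves \eqref{eq:chain}.
\end{proof}

\subsection{Achievability and Capacity}

Define the \emph{posterior maximum entropy}
\begin{equation}
 \bar\eta=\sup_{J\ge1}\ \limsup_{m\to\infty}\ \frac1k\,\E\max_{j\le J}\eta(U'_j).
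 \label{eq:etabar}
\end{equation}
The term $J=1$ is the normalized entropy in \eqref{eq:base}.

\begin{theorem}[Download for every operand law]
\label{thm:general}
Assume (M1)--(M3). If $L$ is fixed, then
\[
 \frac{\bar\eta}{C_L}\le d^*\le\frac{\bar\eta}{1-\rho}.
\]
If $L=L(m)\to\infty$ at any rate, then $d^*=\bar\eta/(1-\rho)$.
\end{theorem}

\begin{proof}
\emph{Converse.} Fix $J$. Let $\A_1$ be the one of $J$ replicas that maximizes $\eta$, and let $U_1$ be its row space. This single matrix is a chain with $K=J$. Put $\Nt=(\B^{(\ell)}-\A_1)_{\ell\in[L]}$. By \eqref{eq:dom}, the law of $(\A_1,\Nt)$ is at most $J$ times $P_\A\times P_N^{\otimes Lm^2}$. Their relative entropy is thus at most $\log J$. By the chain rule, Lemma~\ref{lem:tilt} applies with $\Omega=\A_1$ and $\kappa=\log J$.

Condition on $\pi$ and let $\ell=\pi(i)$. Given $\A_1$, the demand $Z_i$ is equivalent to $X=G_{U_1}\Nt^{(\ell)}$, and the earlier demands depend only on the other files. Domination and Lemma~\ref{lem:sketch}(a) give $\E|\imath_{U_1}(X)-m\eta(U_1)|\le4Jk\sqrt m$. Hence
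\[
 H(Z_i\mid F_i)\ge m\,\E\max_{j\le J}\eta(U'_j)-4Jk\sqrt m-\log J.
\]
For an admissible sequence, Theorem~\ref{thm:chain} now yields
\[
 \frac D{km}\ge\frac{\E\max_{j\le J}\eta(U'_j)}{k\,C_L}-o(1),
\]
whether or not $L$ varies with $m$. Take the upper limit and then the supremum over $J$. If $L\to\infty$, then $C_L\to1-\rho$.

\emph{Achievability.} The servers share $J$ replicas and announce $\Lambda=\max_{j\le J}\nu(U'_j)$, so $H(\Lambda)=O(\log m)$. If $\nu(U)\le\Lambda$, the user applies Lemma~\ref{lem:prim}(b) to the sketch of $G_U\B^{(\theta)}$, padded with zeros to length $\Lambda$. Otherwise the user chooses the zero map.

By exchangeability, $\Pr[\nu(U)>\Lambda]\le1/(J+1)$. Lemma~\ref{lem:sketch}(b) then gives $P_e\le1/(J+1)+o(1)$. By Lemma~\ref{lem:ann} the protocol is private and secure, and
\[
 D\le\frac m{1-\rho}\,\E\max_{j\le J}\eta(U'_j)+o(km)
\]
uniformly in $L$. Remark~\ref{rem:diag} completes the proof.
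\end{proof}

\section{Fixed Library Size: Tightness Criteria and Exact Capacities}
\label{sec:fixed}

Throughout this section, (M1)--(M3) hold and $L$ is fixed.

\subsection{Identifiable Row Spaces and Bounded Rank}

Call the row space \emph{identifiable} if there are estimators $\widehat U(\B)$ of dimension $k$ with $\Pr[\widehat U\ne U]\to0$.

\begin{proposition}
\label{prop:ident}
If the row space is identifiable, the functional bound is attainable with queries that depend only on $(\theta,\R)$.
\end{proposition}
\begin{proof}
The servers announce $\nu(\widehat U)$ and form the sketches of the $L$ matrices $G_{\widehat U}\B^{(\ell)}$. The user retrieves sketch $\theta$ by Lemma~\ref{lem:prim}(a) and decodes as if $\widehat U=U$. The error vanishes, and $\E\eta(\widehat U)\le\E\eta(U)+o(k)$. Apply Lemma~\ref{lem:ann}.
\end{proof}

\begin{theorem}[Bounded rank]
\label{thm:bounded}
Suppose that $k$ is bounded and $p_0=\min_xP_N(x)>0$. For every operand law, every admissible sequence satisfies
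\begin{equation}
 D\ge\frac{m\E\eta(U)}{C_L}+\sigma m\log(1+p_0^{6k})\Pr[U\ne U'_1]-o(m).
 \label{eq:bounded}
\end{equation}
The functional bound is attainable if and only if the row space is identifiable.
\end{theorem}

\begin{proof}
Use the $1$-chain $(\A,\A'_1)$. By Remark~\ref{rem:compare} it suffices to bound $H(Z_{L+1}\mid F_{L+1})$. Condition on $\pi$ and on operands $a,a'$ with different row spaces $V,V'$. The conditional law of the library is proportional to
\[
 P(b\mid a)\,P(b\mid a')/P(b).
\]
Changing one entry of $b$ multiplies each of these three factors by a number in $[p_0,1/p_0]$.

Choose a set $I$ of $\dim(V+V')\le2k$ coordinates on which $G_{V+V'}$ is invertible. Let $\mathbf b$ be one column of file $\pi(1)$. Reveal $G_V\mathbf b$ and all library entries except $\mathbf b_I$. This determines $Z_{1:L}$ and every other column of $Z_{L+1}$.

There remain $q^{\dim(V+V')-k}\ge2$ possible values of $\mathbf b_I$. They give distinct values of $G_{V'}\mathbf b$, and their probabilities differ by factors of at most $p_0^{-6k}$. So the largest probability is at most $1/(1+p_0^{6k})$, and the entropy is at least $\log(1+p_0^{6k})$. The chain rule over the $m$ columns proves \eqref{eq:bounded}.

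If the functional bound is attainable, then $\Pr[U\ne U'_1]\to0$. The maximum a posteriori estimator errs no more often than the guess $U'_1$, so the row space is identifiable. Proposition~\ref{prop:ident} gives the other direction.
\end{proof}

\subsection{The Coordinate-Selection Class: A Discounted Join}

An operand is a \emph{selector} if $U$ is spanned by the unit vectors indexed by a $k$-set $S\subseteq[m]$, its \emph{pattern}. Equivalently, the rows of $\A$ outside $S$ vanish. The other rows may be any linearly independent vectors. This is the coordinate-selection class of~\cite{an}. Here $\eta(U)=kh$, and the user needs exactly the rows $S$ of $\B^{(\theta)}$. Write $S'_j$ for the pattern of $\A'_j$.

\begin{theorem}[Selector converse]
\label{thm:sel}
Suppose that $\A$ is almost surely a selector, and fix $J$ and $K$. Let $S_1,\dots,S_J$ be jointly distributed with $\B$, with
\[
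 \Pr[S_j=s,\B=b]\le K\Pr[S=s,\B=b]\qquad\text{for all }j,s,b.
\]
Then every admissible sequence satisfies
\begin{equation}
 D\ge\frac{mh}{C_L}\sum_{j=1}^J\sigma^{j-1}\,\E\Bigl|S_j\setminus\bigcup_{i<j}S_i\Bigr|-o(km).
 \label{eq:sel}
\end{equation}
In particular, with $\beta_r=\Pr[r\in S\mid\B]$,
\begin{equation}
 D\ge\frac{mh}{C_L}\,\E\sum_{r=1}^m\frac{\beta_r}{1-\sigma(1-\beta_r)}-o(km).
 \label{eq:marg}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1 (The chain).} Given $(S_{1:J},\B)$, draw the $\A_j$ independently, with $\A_j\sim P_{\A\mid S,\B}(\cdot\mid S_j,\B)$. They form a $K$-chain. All operands with pattern $s$ vanish outside $s$, so the other rows of the library cancel in Bayes' formula. Thus $P(a\mid s,b)$ depends on $b$ only through the rows $s$ of its files.

\emph{Step 2 (Removing the earlier operands).} Fix $n=(j-1)L+i$, condition on $\pi$, and put
\[
 \ell=\pi(i),\quad E_j=S_j\setminus\bigcup_{j'<j}S_{j'},\quad
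 \Omega=(S_{1:J},\A_j),\quad \Nt=(\B^{(\ell')}-\A_j)_{\ell'\in[L]}.
\]
Let $X$ consist of the rows $E_j$ of $\Nt^{(\ell)}$, and let $X^c$ be the rest of $\Nt$. The earlier demands are functions of $(\Omega,X^c,\A_{1:j-1})$, and $(Z_n,\Omega)$ determines $X$. By Step~1, the law of $\A_{1:j-1}$ given $(\Omega,\B)$ depends only on $(\Omega,X^c)$. Consequently, for this value of $\pi$,
\[
 H(Z_n\mid F_n)\ge H(X\mid\Omega,X^c,\A_{1:j-1})=H(X\mid\Omega,X^c).
\]

\emph{Step 3 (Entropy of the new rows).} Domination and $H(S_{1:J})\le Jk\log m$ give
\[
 \KL(P_{\Nt\mid\Omega}\|P_N^{\otimes Lm^2}\mid P_\Omega)
 \le\log K+I(\Nt;S_{1:J}\mid\A_j)\le\log K+Jk\log m.
\]
Let $\imath_r$ be $-\log P_N^{\otimes m}$ evaluated at row $r$ of $\Nt^{(\ell)}$. The sum $\sum_{r\in S_j}|\imath_r-mh|$ is a nonnegative function of $(\A_j,\B)$. Its mean is $O(k\sqrt m)$ under the model law, and hence $O(Kk\sqrt m)$ under the chain. Since $E_j\subseteq S_j$, Lemma~\ref{lem:tilt} gives
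\[
 H(X\mid\Omega,X^c)\ge mh\,\E|E_j|-o(km).
\]
Substitution in \eqref{eq:chain} proves \eqref{eq:sel}.

For replicas, $\E|E_j|=\E\sum_r\beta_r(1-\beta_r)^{j-1}$. The terms with $j>J$ would add at most $k\sigma^J/(1-\sigma)$ to the sum in \eqref{eq:sel}. Letting $J\to\infty$ gives \eqref{eq:marg}.
\end{proof}

\subsection{Tree-Like Patterns: A Capacity Theorem}

For words $w,w'\in[m]^k$, let $w\wedge w'$ be their longest common prefix. In set operations a word stands for its set of letters.

\begin{definition}[Tree-like selector law]
\label{def:tree}
A sequence of selector laws is \emph{tree-like} if there are maps $W$ from patterns and libraries to $[m]^k$ such that $w=W(S,\B)$ and $w'=W(S'_1,\B)$ satisfy
\begin{equation}
 \E|S\setminus w|=o(k),\qquad \E\bigl|(S\cap S'_1)\setminus(w\wedge w')\bigr|=o(k).
 \label{eq:treelike}
\end{equation}
\end{definition}

Suppose, for example, that the possible patterns are root-to-leaf paths of a rooted forest on $[m]$. Listing each path from its root makes both expectations zero. This covers any law on disjoint blocks, on blocks that meet only in a common core, or on rank-one selectors. Laws with $\E|S\cap S'_1|=o(k)$ are tree-like as well.

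\begin{theorem}[Capacity for tree-like selectors]
\label{thm:tree}
Consider a tree-like selector law. Let $M_{t,J}$ be the number of distinct prefixes of length $t$ among $W(S'_1,\B),\dots,W(S'_J,\B)$. Then, for every innovation law and every fixed $L$,
\begin{equation}
 d^*=h\,\sup_{J\ge1}\ \limsup_{m\to\infty}\ \frac1k\sum_{t=1}^k\E\,\frac{1-\rho^{LM_{t,J}}}{1-\rho}.
 \label{eq:tree}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:tree}. The formula says that the $t$th requested row costs as much as PIR over all pairs of a file and a plausible $t$th row.

\begin{corollary}[Tightness for selectors]
\label{cor:iff}
For an arbitrary selector law, the functional bound is attainable if and only if there are $k$-sets $\widehat S(\B)$ with $\E|S\setminus\widehat S|=o(k)$.
\end{corollary}
\begin{proof}
If the bound is attainable, \eqref{eq:sel} with two replicas gives $\E|S\setminus S'_1|=o(k)$. The $k$ rows with the largest $\beta_r$ form an estimator at least as good as $S'_1$. Conversely, let $W(s,\B)$ list $\widehat S(\B)$ for every $s$. Then \eqref{eq:treelike} holds and $M_{t,J}=1$, so $d^*=h/C_L$.
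\end{proof}

\subsection{Dense Row Spaces}

For general operands, a second replica may reveal much of the library and so reduce the later terms of \eqref{eq:chain}. On a chosen set of columns we can avoid this loss by making all operands agree there. A subscript $*I$ denotes the columns in $I$, taken in every file when applied to the library.

\begin{proposition}[Shared columns]
\label{prop:col}
Fix $J$ and choose $I\subseteq[m]$. Let $\A_1=\A$, and draw $\A_2,\dots,\A_J$ independently from the law of $\A$ given $(\A_{*I},\B_{*I^c})$. Let $V_j$ be the sum of the row spaces of $\A_1^\top,\dots,\A_j^\top$. Every admissible sequence satisfies
\[
 D\ge\frac1{C_L}\Bigl(m\E\eta(U)+|I|\sum_{j=2}^J\sigma^{j-1}\E\bigl[\eta(V_j)-\eta(V_{j-1})\bigr]\Bigr)-o(km).
\]
\end{proposition}
\begin{proof}
All the $\A_j$ agree on $I$, and the innovations in those columns are independent of $(\A_{1:J},\B_{*I^c})$. So each $(\A_j,\B)$ has the model law, and we have a $1$-chain.

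Let $n=(j-1)L+i$ with $j\ge2$. Condition on $(\pi,\A_{1:J},\B_{*I^c})$ and on all files other than $\ell=\pi(i)$. The history then amounts to $G_{V_{j-1}}\N^{(\ell)}_{*I}$, and together with $Z_n$ it amounts to $G_{V_j}\N^{(\ell)}_{*I}$. Hence $H(Z_n\mid F_n)\ge|I|\,\E[\eta(V_j)-\eta(V_{j-1})]$. Apply Theorem~\ref{thm:chain} and Remark~\ref{rem:compare}.
\end{proof}

Call $P_N$ \emph{aperiodic} if no nonzero translation preserves it. For prime $q$ this just means nonuniform. Define
\[
 c_L=I(X;X+N_1,\dots,X+N_L),
\]
where $X$ is uniform on $\Fq$ and the $N_\ell\sim P_N$ are independent of $X$ and of each other.

\begin{theorem}[Uniformly random row spaces]
\label{thm:dense}
\leavevmode
\begin{enumerate}[(a)]
\item Let $\A$ be uniform on the rank-$k$ matrices, and let $P_N$ be aperiodic. There is $\alpha_0=\alpha_0(q,P_N)>0$ such that $k\le\alpha_0m$ implies that the row space is identifiable and $d^*=1/C_L$.
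\item Let $\A$ be uniform on the rank-$k$ matrices, and let $k/m\to\alpha$ with $c_L<\alpha<h$. Then
\[
 d^*\ge\frac1{C_L}\Bigl(1+\frac\sigma2\min\Bigl\{\frac\alpha2,\,h-\alpha\Bigr\}\Bigr).
\]
\item Let $\A=[\mathbf G\ \ \mathbf 0]$, with $\mathbf G$ uniform on the $m\times k$ matrices of rank $k$. If $k=o(m)$ and $P_N$ has full support, then $d^*=1/(1-\rho)$.
\end{enumerate}
In all three cases the functional bound gives $d^*\ge1/C_L$.
\end{theorem}

The proof is in Appendix~\ref{app:dense}. For $k=o(m)$ and aperiodic full-support innovations, the operands in (a) and (c) have the same row-space law and the same functional entropy. Yet they lie at opposite ends of \eqref{eq:sandwich}.

\section{Correlation Models and Examples}

\begin{example}[An arbitrarily large improvement]
\label{ex:gap}
Let $q=2$, $k=1$ and $P_N=\mathrm{Bern}(p)$ with $0<p<\tfrac12$. Let $u$ have fixed Hamming weight $v\ge2$. Take $\A=ue_1^\top$ with probability $\epsilon>0$, and $\A=e_1e_1^\top$ otherwise. The two operands differ in a bounded number of entries, so the posterior probability of the first is bounded away from zero. With $H_2$ the binary entropy function,
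\[
 \bar\eta=H_2\Bigl(\frac{1-(1-2p)^v}2\Bigr),\qquad \E\eta(U)\le H_2(p)+\epsilon.
\]
Choose $p$ and $\epsilon$ small, and then $v$ large. The ratio of the lower bound in Theorem~\ref{thm:general} to \eqref{eq:base} exceeds any prescribed constant.
\end{example}

\begin{example}[Diagonal projectors]
Let $p_0=\min_xP_N(x)>0$. First take $\A=e_re_r^\top$ with $r$ uniform on a fixed set $[M]$. Each of the $M$ patterns has posterior probability bounded away from zero. Theorem~\ref{thm:tree} gives $d^*=h/C_{LM}$. For $(N,P_c,L,M)=(2,1,2,2)$ this is $15h/8$, while \eqref{eq:base} gives $3h/2$.

Next let $\A$ be the diagonal projector onto a uniform $k$-subset of $[m]$, with $k=o(m)$. Exchanging one element of a pattern changes its posterior probability by a factor of at most $p_0^{-2L}$. Summing over all exchanges that remove $r$ gives $(m-k)\beta_r\le p_0^{-2L}k$. So $\max_r\beta_r\to0$ uniformly in the library. Now \eqref{eq:marg} and Theorem~\ref{thm:general} give $d^*=h/(1-\rho)$.
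\end{example}

\begin{example}[Rank proportional to $m$]
For $q=2$, $P_N=\mathrm{Bern}(0.3)$ and $L=4$, we have $c_L\approx0.381$ and $h\approx0.881$. By Theorem~\ref{thm:dense}(b), the functional bound is unattainable for the uniform operand whenever $\lim k/m\in[0.39,0.88]$. By part (a) it is attainable when $k/m$ is small enough.
\end{example}

\section{Discussion}

\subsection{On the Join Converse}

Let $V$ be the sum of all possible row spaces. Theorem~20 of~\cite{an} proves $D\ge m\eta(V)/C_L$. It assumes common library support, zero error, and the stronger security condition
\begin{equation}
 I(\A;Q_{1:N},\Y_{1:N}\mid\B,\theta)=0.
 \label{eq:full}
\end{equation}
That paper asks whether \eqref{eq:full} can be replaced by \eqref{eq:constraints}. It also asks whether, under vanishing error, security implies its simultaneous-decodability condition
\begin{equation}
 H(G_V\N^{(\theta)}\mid Q_{1:N},\Y_{1:N},\theta,\A)=o(m\dim V).
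 \tag{SD}
\end{equation}

\begin{corollary}
\label{cor:join}
Both answers are negative for the uniform rank-$k$ operand with $k=o(m)$ and aperiodic full-support innovations.
\end{corollary}
\begin{proof}
Here $V=\Fq^m$, the library has full support given any operand, and the join bound is $m^2h/C_L$. Lemma~\ref{lem:prim}(b), applied to $G_U\B^{(\theta)}$, gives a zero-error protocol that satisfies \eqref{eq:constraints} with $D=O(km)=o(m^2)$. This is essentially the scheme of~\cite{ct}, and it answers the first question.

By Theorem~\ref{thm:dense}(a), Proposition~\ref{prop:ident} applies. Its queries do not involve $\A$, so \eqref{eq:full} holds. Its download is $o(m^2)$. The left side of (SD) is at least $m^2h-D$, so (SD) fails.
\end{proof}

\subsection{Extensions and Open Problems}

We have not determined $d^*$ for every law at fixed $L$. Already for $L=P_c=1$, uniform innovations and selectors of fixed rank, that task contains structured-subset retrieval, whose general capacity is left open in~\cite{ih}. For the uniform operand we do not locate the transition between parts (a) and (b) of Theorem~\ref{thm:dense}, and we do not claim that (b) is tight. It would also be useful to reach the same downloads with polynomial upload and without posterior sampling.

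\section{Conclusion}

Using the data-security constraint extends the functional bound to a chain over the operands that remain plausible to the servers. In the replicated i.i.d.\ additive model, this determines the first-order download of every operand law up to the factor $1-\rho^L$. The answer is exact for growing libraries, and at fixed $L$ for tree-like selectors and for the dense families in Theorem~\ref{thm:dense}(a) and~(c).

\appendices

\section{Proofs of the Coding Tools}
\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:prim}]
(a) Sun and Jafar~\cite[Theorem~1 and its proof]{sj} give a zero-error $P_c$-private scheme of rate $C_M$ for $M$ messages of $N^M$ symbols over any sufficiently large finite field. Its queries depend only on the index and a seed. Use it blockwise over a fixed extension of $\Fq$, padding the last block.

(b) Choose $e$ with $q^e\ge N$, and distinct points $x_1,\dots,x_N\in\mathbb F_{q^e}$. View $\B$ as a vector over $\Fq$. Using a basis of $\mathbb F_{q^e}$ over $\Fq$, pack each $e$ rows of $\Phi$ into one vector $v$ over $\mathbb F_{q^e}$. Then $\langle v,\B\rangle$ determines those $e$ outputs.

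For each group $v_0,\dots,v_{N-P_c-1}$ of packed vectors, draw fresh independent uniform vectors $u_0,\dots,u_{P_c-1}$ and set
\[
 p(x)=\sum_{t=0}^{P_c-1}u_tx^t+\sum_{s=0}^{N-P_c-1}v_sx^{P_c+s}.
\]
Server $i$ receives $p(x_i)$ and returns $\langle p(x_i),\B\rangle$. Any $P_c$ queries are uniform, because a Vandermonde matrix is invertible. Interpolation of the $N$ answers gives every $\langle v_s,\B\rangle$. The total length is at most $\nu/(1-\rho)+Ne$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ann}]
The user sends $\omega$ together with the queries for every possible value $\lambda$, using independent seeds for all primitives. Each server computes $\Lambda$, and returns it with the answers to the corresponding queries.

Given $(\theta,\A,\B)$, the queries of any $P_c$ servers have one fixed law. They are therefore independent of $(\theta,\A,\B)$. The answers are functions of the queries and $\B$, so \eqref{eq:constraints} holds. Given $\Lambda$, the rest of each answer has a fixed length, which bounds its conditional entropy.
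\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
One column of $G_V\N$ takes at most $q^k$ values. Its self-information $\imath$ therefore satisfies $\Pr[\imath>k+t]\le q^{-t}$ for $t\ge0$. It follows that $(\E\imath^2)^{1/2}\le k+\sqrt2/\ln q\le4k$. The columns are independent, which proves (a).

Let $\tau=km^{3/4}$. The set $\{x:\imath_V(x)\le m\eta(V)+\tau\}$ has at most $q^{m\eta(V)+\tau}$ elements. By Chebyshev's inequality it has probability at least $1-16m^{-1/2}$. A uniform linear map of length $\nu(V)$ confuses a given element with another element of this set with probability at most $q^{-\tau}$. Some fixed map does as well on average, which proves (b).

For (c), use the same argument with $\tau=m^{3/4}$. The self-information of a row is a sum of $m$ bounded i.i.d.\ terms, so Hoeffding's inequality bounds the atypical probability by $e^{-\Omega(\sqrt m)}$.
\end{proof}

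\section{Proof of Theorem~\ref{thm:tree}: Tree-Like Selectors}
\label{app:tree}

\begin{proof}
Write $d_0$ for the right side of \eqref{eq:tree}.

\emph{Step 1 (Ordering the replicas).} Fix $J$ and draw $J$ replicas. Order them greedily: at each stage take a remaining word whose longest common prefix with any chosen word is as short as possible. Call the resulting patterns $S_j$ and the words $w_j$. Let $\lambda_j$ be the largest length of $w_i\wedge w_j$ over $i<j$, with $\lambda_1=0$.

If $M_{t,J}\ge j$, some prefix of length $t$ is absent from the first $j-1$ words. The greedy rule then gives $\lambda_j<t$. Hence
\[
 k-\lambda_j\ge|\{t\in[k]:M_{t,J}\ge j\}|.
\]

\emph{Step 2 (Converse).} The words $w_i\wedge w_j$ with $i<j$ are all prefixes of $w_j$. Together they contain at most $\lambda_j$ letters. Thus
\[
 \Bigl|S_j\setminus\bigcup_{i<j}S_i\Bigr|\ge k-\lambda_j-\sum_{i<j}\bigl|(S_i\cap S_j)\setminus(w_i\wedge w_j)\bigr|.
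\]
The last sum is at most the corresponding sum over all pairs of the original replicas. By \eqref{eq:treelike} its mean is $o(k)$. The reordered patterns satisfy the hypothesis of Theorem~\ref{thm:sel} with $K=J$, so
\[
 D\ge\frac{mh}{C_L}\sum_{t=1}^k\E\sum_{j=1}^{M_{t,J}}\sigma^{j-1}-o(km)
 =mh\sum_{t=1}^k\E\frac{1-\rho^{LM_{t,J}}}{1-\rho}-o(km).
\]
This proves $d^*\ge d_0$.

\emph{Step 3 (Protocol).} Fix $\epsilon>0$ and integers $M$ and $J$. The servers share $J$ replicas. Call a position $t$ \emph{short} if $M_{t,J}\le M$, and let $u$ be the number of other positions. The servers announce the short positions and, for each, the set $\mathcal L_t$ of $t$th letters of the replica words. Note that $|\mathcal L_t|\le M_{t,J}$. The announcement has entropy $O(Mk\log m)=o(km)$.

The user picks one row from each $\mathcal L_t$ so as to cover as much of $S$ as possible. This choice depends only on $S$ and the announcement. For each short $t$, the user applies Lemma~\ref{lem:prim}(a) to the $L|\mathcal L_t|$ row sketches indexed by $[L]\times\mathcal L_t$, and retrieves the sketch of the picked row of file $\theta$.

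The user also applies Lemma~\ref{lem:prim}(b) with length $(u+\lfloor\epsilon k\rfloor)\nu_0$. The chosen map lists the sketches of the uncovered rows of $S$ in file $\theta$, padded with zeros. If they do not fit, the user chooses the zero map. By Lemma~\ref{lem:ann} the protocol is private and secure.

\emph{Step 4 (Error).} Let $w=W(S,\B)$; this word is used only in the analysis. Call a short position $t$ \emph{missed} if the $t$th letter of $w$ is not in $\mathcal L_t$.

Consider the $J+1$ exchangeable words formed by $w$ and the replicas. If $t$ is missed, they have at most $M+1$ distinct prefixes of length $t$, and the prefix of $w$ occurs only once. At most $M+1$ of the words can be in that situation. So $t$ is missed with probability at most $(M+1)/(J+1)$.

One available choice picks the $t$th letter of $w$ at each short position that is not missed. The user's best choice therefore leaves at most $u+X$ rows uncovered, where $X$ is $|S\setminus w|$ plus the number of missed positions. Since $X$ is an integer, these rows fit unless $X>\epsilon k$. Markov's inequality, \eqref{eq:treelike} and a union bound over the rows in Lemma~\ref{lem:sketch}(c) give
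\[
 \limsup_mP_e\le\frac{M+1}{\epsilon(J+1)}.
\]

\emph{Step 5 (Download).} A short position costs at most $\nu_0/C_{LM_{t,J}}+O(1)$. Any other position costs
\[
 \frac{\nu_0}{1-\rho}\le\frac{\nu_0}{C_{LM_{t,J}}}+\frac{\nu_0\sigma^M}{1-\rho}.
\]
Hence $\limsup D/(km)\le d_0+h(\epsilon+\sigma^M)/(1-\rho)$. Choose $\epsilon$ small, $M$ large, and then $J$ large. Remark~\ref{rem:diag} gives $d^*\le d_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dense}: Uniformly Random Row Spaces}
\label{app:dense}

\subsection{Two Preliminary Facts}

We use the conditional leftover hash lemma~\cite{dors}. If $\sum_z\max_xP(x,z)\le q^{-u}$, then a two-universal hash of $x$ into $\Fq^v$ is within total variation $\tfrac12q^{(v-u)/2}$ of an independent uniform vector, jointly with $z$ and the hash function.

For a uniform subspace $V$ of given dimension, $x\mapsto G_Vx$ is two-universal. Let $(\mathbf x,\mathbf z)$ consist of $m$ i.i.d.\ pairs with $H(x_1\mid z_1)=\mu$, independent of $V$, and fix $\epsilon>0$. By Hoeffding's inequality, $P(\mathbf x\mid\mathbf z)\le q^{-(\mu-\epsilon/2)m}$ outside an event of probability $2^{-\Omega(m)}$. Removing this event gives the first fact.

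\smallskip
\noindent\textbf{(H)} If $\dim V\le(\mu-\epsilon)m$, then $G_V\mathbf x$ is within total variation $2^{-\Omega(m)}$ of being uniform and independent of $(V,\mathbf z)$.
\smallskip

Take $\mathbf z$ constant and $\mathbf x\sim P_N^{\otimes m}$. Continuity of entropy gives $\E\eta(V)=\dim V-o(1)$ when $\dim V\le(h-\epsilon)m$. By monotonicity, uniformly over all dimensions,
\begin{equation}
 \E\eta(V)\ge\min\{\dim V,hm\}-o(m).
 \label{eq:generic}
\end{equation}
We will choose $\alpha_0<h$. Then $\E\eta(U)=k-o(1)$ in all three parts, which proves the last sentence of the theorem.

\smallskip
\noindent\textbf{(R)} Suppose two laws of $(X,Y)$ are within total variation $\delta$. Then the corresponding laws of $J$ conditionally independent copies of $X$ given $Y$ are within $(2J+1)\delta$.
\smallskip

Indeed, the $Y$-marginals differ by at most $\delta$, and the conditional laws differ by at most $2\delta$ on average.

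\subsection{Part (a)}

\begin{proof}
By Proposition~\ref{prop:ident} it suffices to recover $\A$ from $\B^{(1)}$. Aperiodicity and the Cauchy--Schwarz inequality give
\[
 \gamma:=\max_{g\ne0}\sum_x\sqrt{P_N(x)P_N(x+g)}<1.
\]
Let $|\cdot|$ denote Hamming weight. By the Bhattacharyya bound, maximum-likelihood decoding over the rank-$k$ matrices errs with probability at most $\E\sum_{a'\ne\A}\gamma^{|\A-a'|}$.

\emph{Step 1 (Grouping by subspaces).} Put $\Psi(V)=\sum_{v\in V}\gamma^{|v|}$. Given its column space $U$, the matrix $\A$ is uniform on at least $q^{km}/4$ matrices. Fix a $k$-dimensional $U'$ with $\dim(U\cap U')=k-d$. A matrix with columns in $U+U'$ can be written in $q^{(k-d)m}$ ways as $a-a'$, with the columns of $a$ in $U$ and those of $a'$ in $U'$. So the competitors with column space $U'$ contribute at most
\[
 4q^{-dm}\bigl(\Psi(U+U')^m-1\bigr).
\]
The number of such $U'$ is $q^{d^2}\binom kd_q\binom{m-k}d_q\le16q^{dm-d^2}$. For uniform $U$ and a uniform choice among them, $U+U'$ is uniform of dimension $k+d$. The error is therefore at most
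\[
 64\sum_{d\ge0}q^{-d^2}\cdot\max_{v\le2k}\bigl(\E\Psi(V^{(v)})^m-1\bigr),
\]
where $V^{(v)}$ is a uniform subspace of dimension $v$.

\emph{Step 2 (The moment).} Define $\epsilon\in(0,\tfrac13]$ by $1+(q-1)\gamma=q^{1-3\epsilon}$. Choose $\delta>0$ so that at most $q^{\epsilon m}$ vectors have weight at most $\delta m$, and call those vectors \emph{light}. Choose $0<\alpha_0<\min\{h,\epsilon/2\}$ with $q^{2\alpha_0}\gamma^\delta<1$.

Let $V=V^{(v)}$ with $v\le2k\le\epsilon m$. It contains $s$ given independent vectors with probability at most $q^{-s(m-v)}$. So its light vectors span a space of dimension $s$ with probability at most $q^{-sm(1-2\epsilon)}$.

That span projects bijectively onto some $s$ coordinates, and hence contributes at most $(1+(q-1)\gamma)^s=q^{(1-3\epsilon)s}$ to $\Psi(V)$. The other vectors contribute at most $\xi=q^{2k}\gamma^{\delta m}=2^{-\Omega(m)}$. Consequently
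\[
 \E\Psi(V)^m\le(1+\xi)^m\sum_{s\ge0}q^{-\epsilon sm}=1+o(1),
\]
uniformly in $v$. The decoding error tends to zero.
\end{proof}

\subsection{Part (b)}

\begin{proof}
Apply Proposition~\ref{prop:col} with $J=2$ and $|I|=\lfloor k/2\rfloor$. We must bound $\E\eta(V_2)$ from below.

Given $U$, replace the columns of $\A$ by independent uniform elements of $U$. This changes the joint law by at most $q^{k-m}$ in total variation. One column of the library, taken across all files, is then equivalent to $(\mathbf a+\mathbf n_1,\mathbf z)$. Here $\mathbf a$ is uniform in $U$ and $\mathbf z=(\mathbf n_\ell-\mathbf n_1)_{\ell\ge2}$.

The definition of $c_L$ gives $H(N_1\mid N_2-N_1,\dots,N_L-N_1)=1-c_L$. Since $\dim U^\perp/m\to1-\alpha<1-c_L$, fact (H) applies to $G_{U^\perp}\mathbf n_1$, which labels the coset $\mathbf n_1+U$. So $\mathbf a+\mathbf n_1$ is exponentially close to being uniform and independent of $(U,\mathbf z)$. The columns are independent given $U$. Adding their errors shows that $\B_{*I^c}$ is within $o(1)$ of being independent of $(U,\A_{*I})$.

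By (R), at a cost of $o(m)$ in $\E\eta(V_2)$, we may assume this independence. The columns of $\A_{*I}$ span a space $U_0$ that has dimension $\lfloor k/2\rfloor$ with probability $1-o(1)$. Given $\A_{*I}$, the two row spaces are independent uniform $k$-dimensional spaces containing $U_0$.

Two independent uniform $a$-dimensional subspaces of $\Fq^n$ share at most $q^{2a-n}$ nonzero vectors on average. Markov's inequality in the quotient by $U_0$ gives
\[
 \dim V_2/m\to\min\{3\alpha/2,1\}\quad\text{in probability}.
\]
The law of $V_2$ is invariant under $\mathrm{GL}_m(\Fq)$, so it is uniform given its dimension. By \eqref{eq:generic},
\[
 \E[\eta(V_2)-\eta(U)]\ge m\min\{\alpha/2,\,h-\alpha\}-o(m).
\]
Proposition~\ref{prop:col} now gives the claim.
\end{proof}

\subsection{Part (c)}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:general}, since $\bar\eta\le1$. For the lower bound, apply Proposition~\ref{prop:col} with $I$ the set of the $m-k$ zero columns. It suffices to prove $\E\eta(V_j)=jk-o(k)$ for each fixed $j$. Letting $J\to\infty$ then gives $d^*\ge1/(C_L(1-\sigma))=1/(1-\rho)$.

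By (R) we may drop the rank condition and take the entries of $\mathbf G$ i.i.d.\ uniform. This changes $\E\eta(V_j)$ by $o(k)$. Write $\A_i=[\mathbf G_i\ \ \mathbf 0]$ and $\mathbf M=[\mathbf G_1\cdots\mathbf G_j]$. The $j$-tuples of corresponding entries of $\mathbf G_1,\dots,\mathbf G_j$ are now i.i.d. Their common law does not depend on $m$ and has full support, because $P_N$ does. It is thus a mixture that gives positive weight to the uniform law on $\Fq^j$.

Let $\mathbf n,\mathbf n'$ be independent innovation columns. Shannon entropy is at least collision entropy, so Jensen's inequality gives
\[
 \E\eta(V_j)\ge-\log\Pr[\mathbf M^\top(\mathbf n-\mathbf n')=0].
\]
Except with probability $2^{-\Omega(m)}$, the vector $\mathbf n-\mathbf n'$ has $\Omega(m)$ nonzero entries. Fix such a vector. The product splits into $k$ independent $j$-tuples. Each is a sum of $\Omega(m)$ independent terms, and is uniform as soon as one term is drawn from the uniform component. Hence
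\[
 \Pr[\mathbf M^\top(\mathbf n-\mathbf n')=0]\le\bigl(q^{-j}+2^{-\Omega(m)}\bigr)^k+2^{-\Omega(m)}=q^{-jk}(1+o(1)),
\]
where the last step uses $k=o(m)$. Since also $\eta(V_j)\le jk$, the claim follows.
\end{proof}

\end{document}
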